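\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lc}{\ell_{\mathrm{crit}}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Linear Mode Connectivity\\ in Narrow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhan} found in simulations that when a two-layer ReLU student is narrower than its orthonormal teacher, independent solutions are separated by a loss barrier that permutations do not remove. In this paper, we determine how far a training algorithm can lower this barrier. Suppose that the student width $m$ and the teacher width $M$ grow with $m/M\to\alpha\in(0,1)$. Consider any algorithm that respects the symmetries of the teacher, such as GD or SGD from a Gaussian initialization. We prove that if two independent runs are linearly connected modulo permutation, then their loss is asymptotically at least $1+1/\sqrt{1-\alpha}$ times the best loss at width $m$. This factor is a \textbf{sharp threshold}. Above it, we construct solutions whose barrier is exactly zero. Below it, every permutation leaves a barrier of order $M$ times the loss of the endpoints. The threshold comes from a product law that covers any fixed number of networks and is uniform in the input dimension. We also find the smallest barrier compatible with near-optimal loss, and we show that sparsity is necessary for connectivity: an explicit fraction of the neurons must vanish.
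\end{abstract}

\section{Introduction}

The loss of a neural network is far from convex, yet independently trained solutions can usually be joined by a path of low loss \citep{freeman,draxler,garipov}. When the path can be taken straight, one speaks of linear mode connectivity (LMC) \citep{frankle}. \citet{entezari} conjectured that SGD solutions of wide networks have this property once their neurons are suitably permuted. Such solutions can be merged by averaging their weights \citep{ainsworth}.

\citet{zhan} studied the dependence on width for a two-layer ReLU student with $m$ neurons and an orthonormal teacher with $M$ neurons. For $m\gg M$, they derived an $O(m^{-1/2})$ bound on the barrier between randomly drawn global minima. For $m<M$, the under-realization regime, they observed a positive barrier that falls as $m$ approaches $M$. They called this the first descent, and explained it informally by the fact that different runs learn different teacher neurons. They also noticed that large learning rates produce zero neurons, and argued that these lower the barrier.

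These observations suggest that a better algorithm might remove the barrier for $m<M$ altogether. An algorithm that always returns the zero network does so trivially. The real question is therefore how much accuracy must be given up.

\paragraph*{Our contribution.}
We answer this question in the model of \citet{zhan} as $m/M\to\alpha\in(0,1)$. In place of their uniform distribution on minima, we assume only that the law of a solution is invariant under the symmetries of the teacher. We measure the loss in units in which its minimum at width $m$ tends to $1/\alpha-1$.
\begin{itemize}
\item First, we prove a \textbf{product law}. If $K$ independent solutions with losses $\ell_1,\dots,\ell_K$ can be permuted into a common convex basin, then
\begin{equation}\label{eq:product}
\prod_{k=1}^K\frac{\ell_k}{1+\ell_k}\ \geq\ 1-\alpha .
\end{equation}
If the inequality is strict, the barrier can be exactly zero. If it fails by $\delta>0$, the smallest possible barrier is $\Theta(\delta^2)$ times the loss of the zero network (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For two runs of one algorithm, LMC thus costs a factor of exactly $1+1/\sqrt{1-\alpha}$ in loss.

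\item Second, we quantify the first descent. In input dimension $d$, the smallest barrier between independent near-optimal solutions is asymptotically $\frac{3-2\sqrt2}{4\pi d}(M-m)^2$ (Theorem~\ref{thm:descent}).

\item Third, we show that \textbf{sparsity is necessary}. If two runs are connected and their loss is within a constant factor of the optimum, then a fraction $\sqrt{1-\alpha}/(1+\sqrt{1-\alpha})$ of the neurons must have vanishing norm. This fraction is optimal (Theorem~\ref{thm:sparse}). Without permutations, no constant factor in loss is enough (Proposition~\ref{prop:direct}).
\end{itemize}

\subsection{Related Works}

\paragraph*{Mode connectivity.}
\citet{kuditipudi} use zeroed neurons as spare room for building low-loss paths. In our model with $m\geq M$, \citet{lin} show that two zero-loss solutions are linearly connected exactly when, in each row, the two neurons point the same way or one of them is zero. Our construction borrows this idea. Our lower bound shows that no other mechanism does better, even though the networks it covers have positive loss and need not be critical points.

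\paragraph*{Permutation invariance for LMC.}
Upper bounds on the barrier appear in \citet{entezari}, \citet{ferbach}, \citet{zhan} and \citet{burgin}, and \citet{sharma} study the simultaneous alignment of several networks. In the other direction, \citet{ainsworth} build one pair of networks that no permutation connects, and \citet{lubana} relate failures of LMC to dissimilar activation patterns. The closest quantitative lower bound is that of \citet{ferbach}. It concerns the mismatch of pre-activations between layers with i.i.d.\ weights, and does not bound the loss of trained networks. We know of no earlier result that identifies the loss level at which LMC becomes possible. The source of our barrier is the shrinkage of averaged neurons, which \citet{jordan} identified empirically as variance collapse.

\paragraph*{Narrow students and symmetry.}
\citet{simsek} ask whether narrow students copy or average the teacher neurons, and \citet{chlon} argue that limited capacity forces a model to break the symmetries of its task. Using the equivariance of an algorithm to prove lower bounds is a known method, applied by \citet{ng} to sample complexity and by \citet{abbe} to learnability. We apply it to the relative position of independent runs.

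\section{Preliminaries}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=z_+=\max(z,0)$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_\Fr$. The standard basis of $\RR^d$ is $e_1,\dots,e_d$, and $\tau_{d-1}$ is the uniform law on the unit sphere. For $S\subset[M]$ put $\one_S=\sum_{j\in S}e_j$, and let $\one=\one_{[M]}$. A term $o_P(1)$ tends to zero in probability, and ``with high probability'' means with probability tending to one. Asymptotic statements refer to $M\to\infty$ and $m/M\to\alpha\in(0,1)$, with $K$ fixed and $d\geq M$ arbitrary.

\medskip
\noindent\textbf{Model setup.}
A student is a matrix $W\in\RR^{m\times d}$ with rows $w_1,\dots,w_m$, and it computes $f_W(x)=\sum_i\sigma(w_i\cdot x)$.

\begin{assumption}
Throughout, $1\leq m<M\leq d$, the teacher is $f^*(x)=\sum_{j=1}^M\sigma(x_j)$, and the loss is $L(W)=\EE_{x\sim\tau_{d-1}}[(f_W(x)-f^*(x))^2]$.
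\end{assumption}

For networks $W^1,\dots,W^K$, the \textbf{barrier} is
\[
B(W^1,\dots,W^K)=\sup_{\lambda}\Big\{L\Big(\sum_k\lambda_kW^k\Big)-\sum_k\lambda_kL(W^k)\Big\}\ \geq 0,
\]
where $\lambda$ ranges over probability vectors. For $K=2$ this is the usual LMC barrier. An \textbf{alignment} is a choice of one row permutation for each network, and $B^*$ is the minimum of $B$ over all alignments. With $\beta=\pi/2-1$, we normalize as follows:
\[
F(W)=2\pi d\,L(W),\qquad \ell(W)=\frac{F(W)}{\beta M},\qquad b=\frac{2\pi d\,B}{M^2},\qquad b^*=\frac{2\pi d\,B^*}{M^2}.
\]
Since $F(0)=M^2+(\pi-1)M$, the number $b$ is essentially the barrier divided by the loss of the zero network. If $\ell$ and $b$ are both of order one, the barrier exceeds the loss of the endpoints by a factor of order $M$.

Let $\cG$ be the group of orthogonal maps that permute $e_1,\dots,e_M$. It is the product of the symmetric group on $[M]$ and the orthogonal group of the last $d-M$ coordinates. We write $gW$ for the network with rows $gw_i$. Then $L(gW)=L(W)$.

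\begin{definition}\label{def:sym}
A random network $W$ is a \textbf{symmetric solution} if $gW$ has the same law as $W$ for every $g\in\cG$. A \textbf{symmetric algorithm} specifies such a law for each $(m,M,d)$.
\end{definition}

Replacing $(W,x)$ by $(gW,gx)$ preserves the residual and maps each neuron's gradient by $g$. Hence GD on $L$ and SGD on i.i.d.\ samples are symmetric algorithms when started from centered i.i.d.\ Gaussian weights. This holds for every learning rate schedule, momentum, weight decay and number of steps. Independent runs use independent initializations and samples. Some assumption of this kind is needed, because an algorithm that returns one fixed minimizer has no barrier.

For a network $W$, let $r_i=|w_i|$ and $u_i=w_i/r_i$, with $u_i=0$ if $w_i=0$. Put
\[
R=\sum_ir_i,\qquad v=\sum_iw_i,\qquad X=\sum_ir_iu_iu_i^\top,\qquad X^*=\sum_{j\leq M}e_je_j^\top ,
\]
and let $h(t)=t\arcsin t+\sqrt{1-t^2}-1$. The next lemma follows from the arc-cosine kernel formula of \citet{cho}. All proofs are in Appendix~\ref{app}.

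\begin{lemma}\label{lem:loss}
Every network satisfies
\begin{equation}\label{eq:decomp}
F(W)=(R-M)^2+\frac\pi2|v-\one|^2+\beta\Big(\sum_ir_i^2-2R+M\Big)+E_1+E_2,
\end{equation}
where
\[
E_1=\sum_{i\neq i'}r_ir_{i'}h(u_i\cdot u_{i'}),\qquad E_2=2\sum_ir_i\Big(\beta-\sum_{j\leq M}h(u_{ij})\Big)
\]
are sums of nonnegative terms. Moreover, with $F=F(W)$,
\begin{equation}\label{eq:basic}
|R-M|\leq\sqrt F,\qquad \|X-X^*\|_\Fr\leq\sqrt{2F},\qquad \sum_ir_i^2\leq(1+\ell(W))M+2\sqrt F.
\end{equation}
\end{lemma}

Two consequences drive the analysis.
\begin{itemize}
\item An accurate network has total norm close to $M$, spread over many neurons.
\item Averaging neurons that point in different directions loses norm, and lost norm raises the loss.
\end{itemize}
The second consequence has the following precise form.

\begin{lemma}\label{lem:deficit}
Suppose that $\ell(W^k)\leq\Lambda$ for $k\in[K]$. Let $D_i=\sum_k|w_i^k|-|\sum_kw_i^k|$ and $D=\sum_iD_i$. Then
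\[
D_i\geq\tfrac12\min(r_i^k,r_i^l)(1-u_i^k\cdot u_i^l)\quad\text{for }k\neq l,
\qquad
b(W^1,\dots,W^K)\geq\Big(\frac{D}{KM}\Big)^2-\frac{C}{\sqrt M},
\]
where $C$ depends only on $\Lambda$.
\end{lemma}

\section{Overlap Analysis}

We begin with the example behind \eqref{eq:product}. Suppose that network $k$ has $p_k$ nonzero neurons, each of norm about $M/p_k$, which point along a random set of $p_k$ teacher neurons. Its loss can then be made about $\ell_k=M/p_k-1$. To average the networks without losing norm, we need a separate row for each teacher neuron that some network uses. There are about $M(1-\prod_k(1-p_k/M))$ of these. Requiring this number to be at most $m$ gives \eqref{eq:product}.

For general networks this count is not available. Neurons may point anywhere, they may be small without being zero, and they may be close without being parallel. Also, the alignment is chosen after all the networks are seen. We handle these difficulties with a weighted count that is defined before any alignment is chosen.

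Let $V$ be the space of vectors in $\operatorname{span}(e_1,\dots,e_M)$ whose coordinates sum to zero. Let $\xi_i^k$ be the orthogonal projection of $u_i^k$ onto $V$.

\begin{definition}\label{def:load}
Given weights $\phi_i^k\in[0,1]$, define the \textbf{loads} $a_i^k$ recursively in $k$ by
\[
a_i^k=\phi_i^k\Big(1-\sum_{l<k}\sum_{i'=1}^m a_{i'}^l\,(\xi_i^k\cdot\xi_{i'}^l)^2\Big)_+ .
\]
\end{definition}

The load of a neuron is its weight, discounted by its overlap with all neurons of the earlier networks. When rows are permuted, each neuron keeps its weight and its load. The next lemma says that a row can carry more than one unit of load only if its neurons disagree.

\begin{lemma}\label{lem:row}
Under every alignment, every row $i$ satisfies
\[
\sum_{k=1}^Ka_i^k\leq1+\sum_{l<k}\phi_i^k\phi_i^l\big(1-(\xi_i^k\cdot\xi_i^l)^2\big).
\]
\end{lemma}

On the other hand, symmetry forces the total load to be at least as large as the count in the example, up to a small error. Comparing the two bounds gives our main technical result.

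\begin{theorem}\label{thm:overlap}
For $K\geq2$, $\Lambda>0$ and $\rho\in(0,1]$, there is a constant $C=C(K,\Lambda,\rho)$ with the following property. Let $W^1,\dots,W^K$ be fixed networks with $\ell(W^k)\leq\Lambda$. Choose weights $0\leq\phi_i^k\leq\min(1,r_i^k/\rho)$ and put $p_k=\sum_i\phi_i^k$. Let $g_1,\dots,g_K$ be independent and uniform on $\cG$. Then, with probability at least $1-CM^{-1/3}$,
\[
b^*(g_1W^1,\dots,g_KW^K)\geq\frac{\rho^2}{4K^6}\Big(1-\frac mM-\prod_{k=1}^K\Big(1-\frac{p_k}M\Big)\Big)_+^2-CM^{-1/3}.
\]
\end{theorem}

If $W^1,\dots,W^K$ are independent symmetric solutions, then $(W^k)_k$ and $(g_kW^k)_k$ have the same law. By conditioning on $(W^k)_k$, we may therefore apply Theorem~\ref{thm:overlap} to the solutions themselves, with any admissible weights that are functions of the neuron norms.

\section{Barrier Calculation}

A suitable choice of weights turns Theorem~\ref{thm:overlap} into a statement about losses alone.

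\begin{theorem}[Lower bound]\label{thm:lower}
Let $W^1,\dots,W^K$ be independent symmetric solutions, possibly with different laws. Let $\ell_1,\dots,\ell_K\in[0,\Lambda]$ and
\[
\delta_M=1-\frac mM-\prod_{k=1}^K\frac{\ell_k}{1+\ell_k}.
\]
With probability at least $1-CM^{-1/3}$, either $\ell(W^k)>\ell_k$ for some $k$, or
\[
b^*(W^1,\dots,W^K)\geq\frac{(\delta_M)_+^2}{16K^6}-CM^{-1/3}.
\]
The constant $C$ depends only on $K$ and $\Lambda$.
\end{theorem}

The matching construction is explicit. For $S\subset[M]$ of size $1\leq p\leq m$, let $W_S$ consist of $m-p$ zero rows and the $p$ rows
\begin{equation}\label{eq:construction}
t\,e_j+z\quad(j\in S),\qquad\text{where }\ t=\frac Mp,\quad z=\frac{\one-t\one_S}{p}.
\end{equation}
The factor $t$ gives the correct total norm, and the small shift $z$ gives $v=\one$. If $S$ and the order of the rows are uniformly random, then $W_S$ is a symmetric solution. Put $\ell^*=1/\alpha-1$.

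\begin{theorem}[Construction]\label{thm:upper}
Fix $\ell_1,\dots,\ell_K\in[\ell^*,\Lambda]$ and let $\delta=1-\alpha-\prod_k\ell_k/(1+\ell_k)$. Choose $p_k\leq m$ with $p_k/M\to1/(1+\ell_k)$, and let $S_k\subset[M]$ be independent uniform subsets of these sizes. Then $\ell(W_{S_k})\to\ell_k$, and:
\begin{enumerate}
\item[(i)] if $\delta<0$, then $B^*(W_{S_1},\dots,W_{S_K})=0$ with high probability;
\item[(ii)] if $\delta\geq0$, then $b^*(W_{S_1},\dots,W_{S_K})\leq8\pi(1+\Lambda)^2\delta^2+o_P(1)$.
\end{enumerate}
\end{theorem}

Thus neither the threshold nor the exponent $2$ in Theorem~\ref{thm:lower} can be improved.

Call a symmetric algorithm \textbf{$K$-mergeable} if $b^*\to0$ in probability for $K$ independent runs. This is a weak requirement, since it allows barriers much larger than the loss of the runs. Define
\[
q=(1-\alpha)^{1/K},\qquad \lc=\frac q{1-q}.
\]

\begin{corollary}[The price of LMC]\label{cor:price}
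We have $\inf_W\ell(W)\to\ell^*$. Every $K$-mergeable algorithm satisfies $\ell(W)\geq\lc-o_P(1)$. Conversely, for each $\ell'>\lc$ there is a symmetric algorithm with $\ell(W)\to\ell'$ whose $K$ independent runs have $B^*=0$ with high probability. For $K=2$,
\[
\frac{\lc}{\ell^*}=1+\frac1{\sqrt{1-\alpha}}.
\]
\end{corollary}

For two runs, the price always exceeds $2$. It equals $3$ at $m=3M/4$, and it diverges as $\alpha\to1$. For $K$ runs, it tends to $K$ as $\alpha\to0$. The result can also be read as a requirement on width. To connect two runs that are as accurate as the best network of width $p$, a width of $2p-p^2/M$ is necessary and sufficient to leading order.

\paragraph*{The first descent.}
At the other end of the trade-off, where no accuracy is given up, we can find the exact constant.

\begin{theorem}\label{thm:descent}
Let $W^1,W^2$ be independent symmetric solutions with $\ell(W^k)\to\ell^*$ in probability. Then
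\[
B^*(W^1,W^2)\geq(1-o_P(1))\,\frac{3-2\sqrt2}{4\pi d}\,(M-m)^2 .
\]
The networks \eqref{eq:construction} with $p=m$ attain this bound up to a factor $1+o_P(1)$.
\end{theorem}

Among near-optimal symmetric algorithms, the lowest possible first descent is therefore a parabola with vertex at $m=M$. The proof also makes rigorous the explanation by unmatched teacher neurons that \citet{zhan} proposed.

\section{Sparsity of Connected Solutions}

Our construction leaves some neurons at zero. We now show that every mergeable algorithm of comparable accuracy must do essentially the same. Let $N_\rho(W)$ be the number of neurons of norm at least $\rho$. When $\ell(W)$ is bounded, the average norm $R/m$ tends to $1/\alpha$, which sets the scale for $\rho$. As in \citet{zhan}, we also measure sparsity by the PQ index \citep{diao} of the row norms, with exponents $1/2$ and $1$:
\[
\mathbf I(W)=1-\frac{(\sum_i\sqrt{r_i})^2}{m\sum_ir_i}.
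\]

\begin{theorem}\label{thm:sparse}
Suppose that a $K$-mergeable algorithm satisfies $\ell(W)\leq\Lambda$ with high probability, for some constant $\Lambda$. Then, for every fixed $\rho\in(0,1]$,
\[
\frac{N_\rho(W)}m\leq\frac{1-q}\alpha+o_P(1),\qquad \mathbf I(W)\geq1-\frac{1-q}{\alpha}-o_P(1).
\]
Neither constant can be improved. For $K=2$ we have $(1-q)/\alpha=1/(1+\sqrt{1-\alpha})$.
\end{theorem}

For example, at $m=3M/4$, two runs can be connected only if each leaves a third of its neurons unused. This is so even though the network is already too small for its teacher.

Sparsity does not replace permutation. GD and SGD from an i.i.d.\ initialization produce exchangeable rows, and for such solutions direct interpolation fails at every constant multiple of the optimal loss.

\begin{proposition}\label{prop:direct}
Let $W^1,W^2$ be independent random networks with exchangeable rows, and suppose that $\ell(W^k)\leq\Lambda$ with high probability. Then $b(W^1,W^2)\geq c$ with high probability, where $c>0$ depends only on $\Lambda$.
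\end{proposition}

\section{Conclusion and Discussion}

We have determined the loss at which LMC modulo permutation becomes possible for a student narrower than its teacher. Permutations lower the price of connecting two runs from an unbounded factor to $1+1/\sqrt{1-\alpha}$, and no symmetric algorithm pays less. In particular, no choice of learning rate removes the barrier while keeping the loss near its optimum.

Our results constrain what training can achieve, but they do not say where a given run of SGD lands on the trade-off. They concern the model of \citet{zhan}, with fixed output weights and plain averaging. They do not cover runs that share a finite training set, or corrections made after merging, such as that of \citet{jordan}. Finally, for losses strictly between $\ell^*$ and $\lc$ we have found the optimal barrier only up to constant factors. The exact curve remains open.

\appendix

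\section{Proofs}\label{app}

Implicit constants may depend on $K$, $\Lambda$ and $\rho$, and in asymptotic statements also on $\alpha$. They never depend on $d$. For a positively homogeneous function $f$ of degree one, we write
\[
\|f\|^2=2\pi d\,\EE_{x\sim\tau_{d-1}}[f(x)^2]=2\pi\,\EE_{x\sim N(0,I_d)}[f(x)^2].
\]
Thus $F(W)=\|f_W-f^*\|^2$, and the function $x\mapsto w\cdot x$ has norm $\sqrt{2\pi}\,|w|$.

\subsection{The Proof of Lemma~\ref{lem:loss}}

For unit vectors with $u\cdot u'=t$, the formula of \citet{cho} states that
\[
2\pi d\,\EE_{x\sim\tau_{d-1}}[\sigma(u\cdot x)\sigma(u'\cdot x)]=(\pi-\arccos t)t+\sqrt{1-t^2}=1+\frac\pi2t+h(t).
\]
Since $h(0)=0$ and $h'=\arcsin$, we have $h(t)=\sum_{n\geq1}c_nt^{2n}$ with $c_n>0$, $c_1=1/2$ and $\sum_nc_n=h(1)=\beta$. For two networks of any widths, it follows that
\begin{equation}\label{eq:tensor}
\|f_W-f_{W'}\|^2=(R-R')^2+\frac\pi2|v-v'|^2+\sum_{n\geq1}c_n\Big\|\sum_ir_iu_i^{\otimes2n}-\sum_ir_i'(u_i')^{\otimes2n}\Big\|_\Fr^2 .
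\end{equation}
The term $n=1$ is $\frac12\|X-X'\|_\Fr^2$. Taking $W'$ to be the teacher gives the first two bounds in \eqref{eq:basic}. For this choice, the sum over $n$ equals
\[
\sum_{i,i'}r_ir_{i'}h(u_i\cdot u_{i'})-2\sum_ir_i\sum_{j\leq M}h(u_{ij})+\beta M .
\]
Separating the terms with $i=i'$ gives \eqref{eq:decomp}.

The terms of $E_1$ are nonnegative because $h\geq0$. For $E_2$, let $u$ be a unit vector and $\mu=\max_{j\leq M}|u_j|$. From $h(t)\leq\frac12t^2+(\beta-\frac12)t^4$ we get
\begin{equation}\label{eq:local}
\beta-\sum_{j\leq M}h(u_j)\geq(\beta-\tfrac12)(1-\mu^2)\geq0 .
\end{equation}
Hence $\beta(\sum_ir_i^2-2R+M)\leq F=\beta M\ell(W)$. Together with $R\leq M+\sqrt F$, this is the last bound in \eqref{eq:basic}. \qed

\subsection{The Proof of Lemma~\ref{lem:deficit}}

Write $w=w_i^k$ and $w'=w_i^l$, with norms $r,r'$ and directions $u,u'$. We may assume that both are nonzero. The triangle inequality gives
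\[
D_i\geq r+r'-|w+w'|=\frac{2rr'(1-u\cdot u')}{r+r'+|w+w'|}\geq\frac{rr'(1-u\cdot u')}{r+r'}\geq\tfrac12\min(r,r')(1-u\cdot u').
\]
Let $\overline W=K^{-1}\sum_kW^k$. By \eqref{eq:basic}, its total norm is
\[
\frac1K\sum_kR(W^k)-\frac DK=M-\frac DK+O(\sqrt M).
\]
In particular $D/K=O(M)$. Applying \eqref{eq:basic} to $\overline W$ now gives $F(\overline W)\geq(D/K)^2-O(M^{3/2})$. Subtract $K^{-1}\sum_kF(W^k)\leq\beta\Lambda M$ and divide by $M^2$. \qed

\subsection{The Proof of Lemma~\ref{lem:row}}

Fix a row and omit its index. Put $s_k=a^1+\dots+a^k$, $s_0=0$ and $\chi_{kl}=(\xi^k\cdot\xi^l)^2\in[0,1]$. Suppose that $a^k>0$. Keeping only the neurons of this row in Definition~\ref{def:load} gives
\[
a^k\leq\phi^k\Big(1-\sum_{l<k}a^l\chi_{kl}\Big)=\phi^k(1-s_{k-1})+\phi^k\sum_{l<k}a^l(1-\chi_{kl}).
\]
Since $a^l\leq\phi^l$, we obtain $s_k-1\leq(1-\phi^k)(s_{k-1}-1)+\sum_{l<k}\phi^k\phi^l(1-\chi_{kl})$. Therefore
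\[
(s_k-1)_+\leq(s_{k-1}-1)_++\sum_{l<k}\phi^k\phi^l(1-\chi_{kl}).
\]
This also holds when $a^k=0$. Summing over $k$ proves the lemma. \qed

\subsection{The Proof of Theorem~\ref{thm:overlap}}

All directions and loads below refer to the networks $g_kW^k$. Decompose
\[
u_i^k=\xi_i^k+\zeta_i^k\frac{\one}{\sqrt M}+\omega_i^k,\qquad \xi_i^k\in V,\quad \zeta_i^k\in\RR,\quad \omega_i^k\in\operatorname{span}(e_{M+1},\dots,e_d).
\]
We regard $\xi_i^k$ as a vector in $\RR^M$. Let $P_V$ be the projection onto $V$.

\medskip\noindent\emph{Step 1: the total load is large.}
Define $A_k=\sum_{l\leq k}\sum_ia_i^l$, with $A_0=0$, and
\[
Y_k=\sum_{l<k}\sum_ia_i^l\,\xi_i^l(\xi_i^l)^\top,\qquad Z_k=\sum_i\phi_i^k\,\xi_i^k(\xi_i^k)^\top .
\]
Dropping the positive part in Definition~\ref{def:load} gives
\begin{equation}\label{eq:recursion}
A_k\geq A_{k-1}+p_k-\tr(Y_kZ_k).
\end{equation}
We have $0\preceq Z_k\preceq\rho^{-1}P_VX(g_kW^k)P_V$ and $0\preceq Y_k\preceq\sum_{l<k}Z_l$. The Frobenius norm is monotone on positive semidefinite matrices, so \eqref{eq:basic} gives $\|Y_k\|_\Fr,\|Z_k\|_\Fr=O(\sqrt M)$.

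Condition on $g_1,\dots,g_{k-1}$. Then $Y=Y_k$ is fixed, and $Z_k=\Pi Z\Pi^\top$ for a fixed matrix $Z$ and a uniform $M\times M$ permutation matrix $\Pi$. The matrix $\EE[\Pi Z\Pi^\top]$ commutes with all permutations and annihilates $\one$. It therefore equals $\frac{\tr Z}{M-1}P_V$. For $H(\Pi)=\tr(Y\Pi Z\Pi^\top)$ we obtain
\begin{equation}\label{eq:mean}
\EE H=\frac{\tr Y\,\tr Z}{M-1}\leq\frac{A_{k-1}p_k}{M-1}\leq\frac{A_{k-1}p_k}{M}+K,
\end{equation}
using $A_{k-1}\leq KM$ and $p_k\leq M-1$.

For the variance we use the spectral gap $2/M$ of the random transposition walk \citep{diaconis}. It is equivalent to the statement that every function $H$ of a uniform permutation satisfies
\[
\Var H\leq\frac1{2M}\sum_{j<j'}\EE\big[(H(T_{jj'}\Pi)-H(\Pi))^2\big],
\]
where $T_{jj'}$ transposes $j$ and $j'$. Let $y_j$ and $z_j$ be the squared norms of the $j$th rows of $Y$ and $\Pi Z\Pi^\top$. Conjugation by $T_{jj'}$ only rearranges the entries in rows and columns $j,j'$. By Cauchy--Schwarz on these entries,
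\[
(H(T_{jj'}\Pi)-H(\Pi))^2\leq16(y_j+y_{j'})(z_j+z_{j'}).
\]
Since $\EE z_j=\|Z\|_\Fr^2/M$, we get $\Var H\leq16\|Y\|_\Fr^2\|Z\|_\Fr^2/M=O(M)$.

By Chebyshev's inequality, $H\leq\EE H+M^{2/3}$ except with probability $O(M^{-1/3})$. Take a union bound over $k$. Then \eqref{eq:recursion} and \eqref{eq:mean} give
\[
M-A_k\leq(M-A_{k-1})\Big(1-\frac{p_k}M\Big)+O(M^{2/3})\qquad(k\in[K]).
\]
The factors $1-p_k/M$ lie in $[0,1]$, so iteration yields
\begin{equation}\label{eq:total}
A_K\geq M-M\prod_k\Big(1-\frac{p_k}M\Big)-O(M^{2/3}).
\end{equation}

\medskip\noindent\emph{Step 2: the components outside $V$ contribute little.}
Let $n=d-M$. Put $\gamma=\min\{1,\sqrt{6\log M/n}\}$ if $n\geq1$, and $\gamma=0$ otherwise. A coordinate of a uniform unit vector in $\RR^n$ exceeds $\gamma$ in absolute value with probability at most $2e^{-n\gamma^2/2}$ \citep[Lemma~2.2]{ball}. There are at most $K^2M^2$ pairs of neurons. Hence, except with probability $O(1/M)$,
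\begin{equation}\label{eq:outer}
|\omega_i^k\cdot\omega_{i'}^l|\leq\gamma|\omega_i^k||\omega_{i'}^l|\qquad\text{for all }i,i'\text{ and all }k\neq l.
\end{equation}
If $n=0$ or $\gamma=1$, this holds trivially.

Set $\varepsilon_i^k=(\zeta_i^k)^2+\gamma|\omega_i^k|^2$. For each network, \eqref{eq:basic} gives
\[
\sum_ir_i\zeta_i^2=\frac{\one^\top X\one}M\leq1+\sqrt{2F},\qquad \sum_ir_i|\omega_i|^2=\sum_{j>M}X_{jj}\leq\sqrt{2nF}.
\]
Since $\phi_i^k\leq r_i^k/\rho$ and $\gamma\sqrt n\leq\sqrt{6\log M}$, we conclude that
\begin{equation}\label{eq:error}
\sum_i\phi_i^k\varepsilon_i^k=O\big(\sqrt{M\log M}\big).
\end{equation}

\medskip\noindent\emph{Step 3: every alignment loses norm.}
Assume \eqref{eq:total} and \eqref{eq:outer}, neither of which depends on the alignment. Now fix any alignment. From $1-s^2\leq2(1-s)$ and \eqref{eq:outer},
\[
1-(\xi_i^k\cdot\xi_i^l)^2\leq2(1-\xi_i^k\cdot\xi_i^l)\leq2(1-u_i^k\cdot u_i^l)+\varepsilon_i^k+\varepsilon_i^l .
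\]
Also $\phi_i^k\phi_i^l\leq\min(r_i^k,r_i^l)/\rho$, so Lemma~\ref{lem:deficit} gives $2\phi_i^k\phi_i^l(1-u_i^k\cdot u_i^l)\leq4D_i/\rho$. Summing Lemma~\ref{lem:row} over the $m$ rows and using \eqref{eq:error}, we find
\[
A_K\leq m+\frac{2K^2}\rho D+O\big(\sqrt{M\log M}\big).
\]
Comparison with \eqref{eq:total} gives
\[
\frac D{KM}\geq\frac\rho{2K^3}\Big(1-\frac mM-\prod_k\Big(1-\frac{p_k}M\Big)\Big)-O(M^{-1/3}).
\]
The second bound of Lemma~\ref{lem:deficit} completes the proof. \qed

\subsection{The Proof of Theorem~\ref{thm:lower}}

Suppose that $\ell(W^k)\leq\ell_k$, and let $t=1+\ell_k\geq1$. Choose
\[
\phi_i^k=1-(1-r_i^k/t)_+^2 .
\]
These weights lie between $0$ and $\min(1,2r_i^k)$, so they are admissible with $\rho=1/2$. They also satisfy $\phi_i^k\geq2r_i^k/t-(r_i^k/t)^2$. With $F=F(W^k)$, the bounds \eqref{eq:basic} give
\begin{equation}\label{eq:count}
m\geq p_k\geq\frac{2(M-\sqrt F)}t-\frac{tM+2\sqrt F}{t^2}\geq\frac M{1+\ell_k}-4\sqrt{\beta\Lambda M}.
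\end{equation}
Hence $\prod_k(1-p_k/M)\leq\prod_k\ell_k/(1+\ell_k)+O(M^{-1/2})$. Now apply Theorem~\ref{thm:overlap} conditionally, as explained after its statement. \qed

\subsection{The Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: the loss.}
In \eqref{eq:construction}, $t$ is bounded and the entries of $z$ are $O(1/M)$. Direct calculation gives $v=\one$ and
\[
|z|^2=\frac{t(t-1)}p,\qquad (te_j+z)\cdot(te_{j'}+z)=t^2\,e_j\cdot e_{j'}-\frac{t(t-1)}p\quad(j,j'\in S).
\]
So the nonzero neurons have norm $t-O(1/M)$, their mutual cosines are $O(1/M)$, and each has cosine $1-O(1/M)$ with its own teacher neuron. The function $h$ is Lipschitz and satisfies $h(s)\leq\beta s^2$. Therefore $R=M+O(1)$ and $E_1,E_2=O(1)$. By \eqref{eq:decomp},
\[
F(W_S)=\beta M(t-1)+O(1),
\]
which proves $\ell(W_{S_k})\to\ell_k$. We also note that $X_{jj}=t+O(1/M)$ for $j\in S$, and $X_{jj}=O(1/M)$ for $j\notin S$.

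\medskip\noindent\emph{Step 2: the supports.}
Write $f_k,t_k,z_k$ for the function and parameters of $W_{S_k}$, and let $U=\bigcup_kS_k$. Both $M-|U|$ and $|S_k\setminus S_l|$ are sums of $M$ pairwise nonpositively correlated indicators, so their variances are at most $M$. Computing their means gives, in probability,
\[
\frac{|U|-m}M\to\delta,\qquad \frac{|S_k\setminus S_l|}M\to\frac{\ell_l}{(1+\ell_k)(1+\ell_l)}>0\quad(k\neq l).
\]
Keep only the diagonal entries of the term $n=1$ in \eqref{eq:tensor}. It follows that, for some $c>0$ and with high probability,
\begin{equation}\label{eq:apart}
\|f_k-f_l\|^2\geq cM\qquad(k\neq l).
\end{equation}

\medskip\noindent\emph{Step 3: the case $|U|\leq m$.}
Reserve one row for each $j\in U$. Network $k$ places $t_ke_j+z_k$ there if $j\in S_k$, and a zero neuron otherwise. Any remaining rows are zero. Let $W_\lambda$ be the convex combination of the aligned networks with weights $\lambda$, and put
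\[
J_\lambda=\sum_k\lambda_kf_k-f_{W_\lambda},\qquad s=\sum_{k<l}\lambda_k\lambda_l .
\]
Let $y_1,\dots,y_K$ be the pre-activations in row $j$ at the input $x$. This row contributes
\[
\sum_k\lambda_k\sigma(y_k)-\sigma\Big(\sum_k\lambda_ky_k\Big)=\min\Big\{\sum_k\lambda_k(y_k)_+,\ \sum_k\lambda_k(-y_k)_+\Big\}
\]
to $J_\lambda(x)$. An index with the largest $\lambda_k$ enters at most one of the last two sums, and $1-\max_k\lambda_k\leq1-\sum_k\lambda_k^2=2s$. So the contribution is at most $2s\max_k|y_k|$.

Let $Q=\max_k|z_k\cdot x|$. If $|x_j|>Q$, all nonzero $y_k$ have the sign of $x_j$, and the contribution vanishes. Otherwise $|y_k|\leq(t_k+1)Q$. Thus the contribution is at most $O(s)\,Q\,\mathbb I\{|x_j|\leq Q\}$. For a standard Gaussian $x$,
\[
\EE\big[Q^2\,\mathbb I\{|x_j|\leq Q\}\big]\leq\sum_k\EE\big[(z_k\cdot x)^2\,\mathbb I\{|x_j|\leq|z_k\cdot x|\}\big]\leq2\sum_k|z_k|^3=O(M^{-3/2}).
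\]
For the second inequality, use polar coordinates in a plane containing $e_j$ and $z_k$, with the angle $\theta$ measured from $e_j$. The event forces $|\cos\theta|\leq|z_k|$, which has probability at most $|z_k|$. The squared radius is independent of $\theta$ and has mean $2$.

Summing the norms over at most $M$ rows gives
\begin{equation}\label{eq:gap}
\|J_\lambda\|=O(sM^{1/4}).
\end{equation}
Next, $\|\sum_k\lambda_kf_k-f^*\|^2=\sum_k\lambda_kF(W_{S_k})-\sum_{k<l}\lambda_k\lambda_l\|f_k-f_l\|^2$, and this quantity is $O(M)$. By \eqref{eq:apart} and \eqref{eq:gap},
\[
F(W_\lambda)-\sum_k\lambda_kF(W_{S_k})\leq-csM+O(\sqrt M)\,\|J_\lambda\|+\|J_\lambda\|^2\leq s\big(-cM+O(M^{3/4})\big).
\]
For large $M$ the right side is nonpositive for all $\lambda$, so $B^*=0$. If $\delta<0$, then $|U|\leq m$ with high probability. This proves (i).

\medskip\noindent\emph{Step 4: the case $|U|>m$.}
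Choose $T\subset U$ of size $m$ and reserve a row for each $j\in T$. Network $k$ places the neurons indexed by $S_k\cap T$ as before. It has at most $|U|-m$ other nonzero neurons, and they fit into its unused rows because $p_k\leq m$.

If these displaced neurons were set to zero, \eqref{eq:gap} would hold. Each has norm at most $t_k$, and $\sigma$ is $1$-Lipschitz. Restoring them therefore changes $J_\lambda$ by at most $2\sqrt{2\pi}\,(|U|-m)\max_kt_k$ in norm. Hence, uniformly in $\lambda$,
\[
\sqrt{F(W_\lambda)}\leq O(\sqrt M)+\|J_\lambda\|\leq\big(2\sqrt{2\pi}\,(1+\Lambda)\delta+o_P(1)\big)M .
\]
Together with Step 3, this proves (ii). \qed

\subsection{The Proof of Corollary~\ref{cor:price}}

The construction with $p=m$ gives $\limsup\inf_W\ell(W)\leq\ell^*$. Inequality \eqref{eq:count} holds for any fixed network with bounded $\ell$, and gives the matching lower bound.

If $0\leq\ell'<\lc$, then $1-\alpha-(\ell'/(1+\ell'))^K>0$. For a $K$-mergeable algorithm, Theorem~\ref{thm:lower} then shows that all $K$ runs have loss at most $\ell'$ with probability tending to zero. By independence, this probability is $\PP(\ell(W)\leq\ell')^K$. Hence $\PP(\ell(W)\leq\ell')\to0$.

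If $\ell'>\lc$, then $\ell'>\ell^*$, and Theorem~\ref{thm:upper}(i) applies with all $\ell_k=\ell'$. Finally, for $K=2$ we have $\ell^*=q^2/(1-q^2)$, so $\lc/\ell^*=1+1/q$. \qed

\subsection{The Proof of Theorem~\ref{thm:descent}}

Let $t=M/m$ and $\eta=1-1/\sqrt2$. Since $\eta^2=(3-2\sqrt2)/2$, the claimed value of $b^*$ is $\eta^2(1-\alpha)^2$.

\medskip\noindent\emph{Lower bound.}
By conditioning, it suffices to consider $g_1W^1$ and $g_2W^2$ for fixed networks with $F(W^k)=\beta M(t-1)+o(M)$. For each of them, $R=M+O(\sqrt M)$, and hence
\[
\sum_ir_i^2-2R+M=M(t-1)+\sum_i(r_i-t)^2+O(\sqrt M).
\]
By \eqref{eq:decomp}, each of $\sum_i(r_i-t)^2$, $E_1$ and $E_2$ is $o(M)$.

Fix a small $\varepsilon>0$. By \eqref{eq:local} and Markov's inequality, all but $o(M)$ neurons satisfy $|r_i-t|\leq\varepsilon$ and have $u_i$ within distance $\varepsilon$ of $\pm e_{j(i)}$ for some $j(i)\in[M]$. Two such neurons with the same index $j(i)$ contribute at least $1/4$ to $E_1$. After discarding $o(M)$ further neurons, the retained ones thus have distinct indices.

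Once $g_1$ and $g_2$ are applied, the two sets of retained indices are independent uniform subsets of $[M]$, with fixed sizes at most $m$. With high probability, they share at most $m^2/M+o(M)$ elements. Under every alignment, at least $m-m^2/M-o(M)$ rows then contain two retained neurons with different indices. Each such row has $D_i\geq(2-\sqrt2)t-O(\varepsilon)$. Therefore
\[
\frac D{2M}\geq\eta(1-\alpha)-O(\varepsilon)-o(1).
\]
Apply Lemma~\ref{lem:deficit} and let $\varepsilon\to0$.

\medskip\noindent\emph{Upper bound.}
Take $W_{S_1}$ and $W_{S_2}$ with $p=m$. Match the common indices and pair the other neurons arbitrarily. Deleting the shifts $z_1,z_2$ changes $\sqrt F$ by $O(m(|z_1|+|z_2|))=O(\sqrt M)$ at every point of the segment.

Without the shifts, the interpolated rows are $te_j$ or $t(\lambda e_j+(1-\lambda)e_{j'})$, and distinct rows have disjoint supports. So \eqref{eq:decomp} gives $F=(M-R)^2+O(M)$, where
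\[
0\leq M-R=t\,|S_1\setminus S_2|\Big(1-\sqrt{\lambda^2+(1-\lambda)^2}\Big)\leq\big(\eta(1-\alpha)+o_P(1)\big)M .
\]
Hence $b^*\leq\eta^2(1-\alpha)^2+o_P(1)$. \qed

\subsection{The Proof of Theorem~\ref{thm:sparse}}

Apply Theorem~\ref{thm:overlap} with $\phi_i^k=\mathbb I\{r_i^k\geq\rho\}$, so that $p_k=N_\rho(W^k)$. Fix $\varepsilon\in(0,q)$. If every run has $N_\rho\geq(1-q+\varepsilon)M$, then
\[
1-\frac mM-\prod_k\Big(1-\frac{p_k}M\Big)\geq q^K-(q-\varepsilon)^K-o(1),
\]
which is bounded away from zero. Mergeability and independence therefore give $\PP(N_\rho(W)\geq(1-q+\varepsilon)M)^K\to0$. This proves the first bound.

By Cauchy--Schwarz, $\sum_i\sqrt{r_i}\leq\sqrt{N_\rho R}+m\sqrt\rho$. With high probability $R\geq m$, and then
\[
1-\mathbf I(W)\leq\big(\sqrt{N_\rho/m}+\sqrt\rho\big)^2 .
\]
Letting $\rho\to0$ after $M\to\infty$ proves the second bound.

For sharpness, take the networks of Theorem~\ref{thm:upper} with all $\ell_k=\ell'>\lc$. For large $M$ they satisfy $N_\rho/m=1-\mathbf I=p/m$, which tends to $1/(\alpha(1+\ell'))$. This limit approaches $(1-q)/\alpha$ as $\ell'$ decreases to $\lc$. \qed

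\subsection{The Proof of Proposition~\ref{prop:direct}}

By exchangeability, we may fix two networks with $\ell\leq\Lambda$ and align them by a uniform permutation. Call a neuron large if its norm is at least $1/2$. Cauchy--Schwarz gives $R\leq m/2+(N_{1/2}\sum_ir_i^2)^{1/2}$. By \eqref{eq:basic}, each network therefore has at least $M/(5(1+\Lambda))$ large neurons once $M$ is large.

The number of rows with two large neurons is hypergeometric. Its mean is at least $M/(25(1+\Lambda)^2)$ and its variance is at most $M$. The expected number of such rows in which the cosine exceeds $1/2$ is at most
\[
\frac{16}m\sum_{i,i'}r_i^1r_{i'}^2\,(u_i^1\cdot u_{i'}^2)^2=\frac{16}m\tr\big(X(W^1)X(W^2)\big)=O(1),
\]
where the superscripts on $r$ and $u$ label the networks. Every other row with two large neurons has $D_i\geq1/8$. Thus $D/(2M)\geq1/(400(1+\Lambda)^2)-o_P(1)$, and Lemma~\ref{lem:deficit} finishes the proof. \qed

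\end{document}
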